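\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Pois}{\operatorname{Poisson}}
\newcommand{\Bin}{\operatorname{Binomial}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tot}{\mathrm{tot}}

\title{Sharp Complexity of Likelihood-Coin Poisson Sampling:\\ A Short Proof by Integrating the Evidence}
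\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Deng and Yang determined the small-noise cost of an exact posterior sampler that sees the forward model only through Bernoulli coins. They found three regimes, depending on a small-ball exponent $\alpha$ of the prior. We give a short, self-contained proof of their theorem with all leading constants. When the tests of a candidate are placed on a Poisson clock, its survival probability is a scaled Gaussian likelihood in which time plays the role of precision. The mean work is therefore an integral of a weighted evidence over noise levels. This evidence decays like $s^{-\alpha}$, and the three regimes are those of $\int_1^a s^{-\alpha}\dd s$. Each then takes one line, and no regular-variation theorem is needed. The integral formula holds for every prior and gives a necessary and sufficient condition for the fastest rate.
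\end{abstract}

\section{Introduction}

In some Bayesian inverse problems a forward observable is expensive to evaluate, although it is easy to simulate a coin whose success probability equals that observable. A Bernoulli factory turns such coins into a coin for a prescribed function of the unknown probability \citep{KeaneOBrien1994,NacuPeres2005,LatuszynskiEtAl2011}. Exponential factors arise naturally as probabilities that a Poisson process has no marked point, as in the exact simulation of diffusions \citep{BeskosEtAl2006}. \citet{DengYang2026} combine these devices into a Gaussian likelihood coin. Building on the point-process formulation of \citet{DengEtAl2025}, they use it to thin a Poisson sample from the prior into an exact sample from the posterior.

Their main complexity result \citep[Theorem~3.11]{DengYang2026} counts the forward coins consumed as the noise level $\sigma$ tends to zero. Put $a=(2\sigma^2)^{-1}$, and suppose that the prior probability of a squared misfit at most $t$ is asymptotic to a multiple of $t^\alpha$. The mean work is then asymptotic to an explicit constant times $a^{2-\alpha}$, $a\log a$, or $a$, according as $\alpha<1$, $\alpha=1$, or $\alpha>1$.

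Their proof, the only earlier one that we know, first sums over the tests applied to a candidate. This leaves the prior integral of a kernel $(1-e^{-a(b+Q)})/(b+Q)$, where $Q$ is the misfit and the shift $b$ varies with $a$. Their Lemma~C.1 handles this integral differently in each regime. It invokes Karamata's theorem for Stieltjes transforms when $\alpha<1$, divides the range of $Q$ into three regions and integrates by parts when $\alpha=1$, and uses another integration by parts and dominated convergence when $\alpha>1$. A Laplace asymptotic for the evidence is then added to obtain the cost per posterior draw.

We show that a weighted form of this last asymptotic already gives all three regimes. Let the tests of a candidate arrive during a time interval of length $a$. The candidate is still alive at time $s$ with probability $e^{-sb}e^{-sQ}$. If we average over the prior \emph{before} integrating over time, the shift factors out, and what remains is the evidence with $a$ replaced by $s$, weighted by the cost of a test. This function of $s$ decays like $s^{-\alpha}$ for every $\alpha>0$, by a single application of dominated convergence. It remains only to integrate a power.

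\paragraph{Contributions and scope.}
The sampler and the three-regime theorem belong to Deng and Yang. Our contribution is the shorter route through the evidence, which makes the analysis of the kernel unnecessary. Our exact work identity is theirs with the time integral left unevaluated; they use the same representation of the kernel to rewrite a limiting constant. Integrating the survival function of a Poisson rejection rule is a familiar device \citep[see][Appendix~B]{Flamich2023}, and the decay of the evidence is the classical Abelian theorem for Laplace transforms \citep[Section~XIII.5]{Feller1971}, whose short proof we include. For the cost of one test we follow the outline of Deng and Yang, with a variance bound at a fixed time in place of their maximal inequality and Riemann sum. No result of their paper is assumed. We do not treat its PDE realizations or its extension to correlated noise, neither of which enters the complexity theorem.

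Section~\ref{sec:sampler} defines the sampler and verifies that it is exact. Section~\ref{sec:work} estimates the cost of one test, expresses the total work through the evidence, and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} concludes.

\section{Bernstein likelihood coins and the stopped Poisson sampler}
\label{sec:sampler}

Let $\mu_0$ be a prior probability on a measurable space $\X$, let $p=(p_1,\ldots,p_J):\X\to[0,1]^J$ be measurable, and fix data $y\in[0,1]^J$. Given $q$ and $j$, a \emph{forward call} returns a fresh Bernoulli variable with mean $p_j(q)$. The observation errors are independent centered Gaussians of variance $\sigma^2$. Write
\[
 a=\frac1{2\sigma^2},\qquad
 Q_y(q)=\sum_{j=1}^J[p_j(q)-y_j]^2,\qquad
 Z(s)=\int_\X e^{-sQ_y}\dd\mu_0 .
\]
Then $Z(a)$ is the reduced evidence, and the posterior is $e^{-aQ_y}\mu_0/Z(a)$.

\subsection{The Bernstein test}

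For a scalar datum $v\in[0,1]$, an order $n\ge2$, and $0\le k\le n$, set
\[
 u_{k,n}(v)=v^2-\frac{2vk}{n}+\frac{k(k-1)}{n(n-1)},\qquad
 b_n(v)=-\min_k u_{k,n}(v),\qquad
 c_{k,n}(v)=u_{k,n}(v)+b_n(v).
\]
If $x_1,\ldots,x_n\in\{0,1\}$ have sum $k$ and $z=k/n$, expansion gives
\begin{equation}
 u_{k,n}(v)=\frac1{n(n-1)}\sum_{i\ne l}(x_i-v)(x_l-v)
 =(z-v)^2-\frac{z(1-z)}{n-1}.
 \label{eq:pairs}
\end{equation}
The middle expression is a $U$-statistic in the sense of \citet{Hoeffding1948}. The last expression, and its use below to estimate $b_n$, appear for correlated errors in \citet[Appendix~B]{DengYang2026}.

\begin{lemma}
\label{lem:bernstein}
If $K\sim\Bin(n,p)$, then $\E u_{K,n}(v)=(p-v)^2$. Moreover,
\[
 0\le c_{k,n}(v)\le1,\qquad |(n-1)b_n(v)-v(1-v)|\le 1/n .
\]
\end{lemma}

\begin{proof}
For independent $p$-coins, each product in \eqref{eq:pairs} has mean $(p-v)^2$. Adding $v(1-v)$ to a product gives $0$, $v$, or $1-v$. All the $u_{k,n}(v)$ thus lie in one interval of length one, so $c_{k,n}(v)\in[0,1]$.

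By \eqref{eq:pairs}, $(n-1)b_n(v)-v(1-v)$ is the maximum over $z\in\{0,1/n,\ldots,1\}$ of
\[
 z(1-z)-v(1-v)-(n-1)r^2,\qquad r=|z-v|.
\]
Since $|z(1-z)-v(1-v)|\le r$, this is always at most $r-(n-1)r^2\le1/(4n-4)\le1/n$, and it is at least $-1/n$ at a grid point with $r\le1/(2n)$.
\end{proof}

\begin{definition}[Range-stopped test]
\label{def:test}
Let $V$ be uniform on $(0,1)$ and independent of a sequence of independent $p$-coins, and let $K_m$ count the successes among the first $m$ coins. At step $m=0,\ldots,n$, call $k$ \emph{reachable} if $K_m\le k\le K_m+n-m$. The test stops at the first step at which $\ind_{\{V<c_{k,n}(v)\}}$ takes the same value for all reachable $k$, and returns that value. Its cost $\tau\le n$ is the number of coins read, and $\bar\tau_{n,v}(p)=\E\tau$.
\end{definition}

The count $K_n$ is always reachable, so the output is $\ind_{\{V<c_{K_n,n}(v)\}}$. By Lemma~\ref{lem:bernstein}, it equals one with probability $b_n(v)+(p-v)^2$.

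\subsection{Thinning the prior}

Put $b=\sum_jb_n(y_j)$ and fix a scale $\gamma>0$. Algorithm~\ref{alg:main} is Algorithm~1 of \citet{DengYang2026} in the setting of their complexity theorem, where all components share one noise level and one order. Their normalization $\max\{1,\max_kc_{k,n}\}$ equals one by Lemma~\ref{lem:bernstein}.

\begin{algorithm}[ht]
\caption{Early-stopped likelihood-coin sampler}
\label{alg:main}
\begin{algorithmic}[1]
\State Sample a $\Pois(\gamma e^{ab})$ number of independent candidates from $\mu_0$.
\For{each candidate $q$, independently}
 \State Sample a test budget $R\sim\Pois(Ja)$.
 \While{fewer than $R$ tests have been run and none has returned one}
  \State Pick $j$ uniformly from $\{1,\ldots,J\}$.
  \State Run a fresh range-stopped test with datum $y_j$ on $p_j(q)$-coins.
 \EndWhile
 \State Keep $q$ if no test returned one.
\EndFor
\end{algorithmic}
\end{algorithm}

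Each test of $q$ returns one with probability
\begin{equation}
 h(q)=\frac{b+Q_y(q)}{J},
 \label{eq:h}
\end{equation}
so $q$ is kept with probability $\E(1-h(q))^R=e^{-ab}e^{-aQ_y(q)}$. Keeping each point $q$ of a Poisson process independently with probability $r(q)$ gives a Poisson process whose intensity is multiplied by $r$ \citep[Chapter~5]{Kingman1993}. The output is therefore a Poisson process with intensity $\gamma e^{-aQ_y}\mu_0$. Its size $N_\gamma$ has mean $\gamma Z(a)$, and given $N_\gamma$ its points are independent posterior draws.

\section{Sharp stopped-work complexity from the evidence}
\label{sec:work}

Let $W_{\rm act}$ count all forward calls in Algorithm~\ref{alg:main}. To find its mean we need the cost of one test and the time for which a candidate stays under test.

\subsection{The cost of one test}

Fix $v\in[0,1]$. For a nonempty compact $A\subset[0,1]$, let $\omega(A)=\max_{z\in A}(z-v)^2-\min_{z\in A}(z-v)^2$, and define
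\[
 \kappa_v(p)=\int_0^1\omega(I_t(p))\dd t,\qquad I_t(p)=[tp,\;tp+1-t].
\]

\begin{proposition}
\label{prop:test}
The function $\kappa_v$ is continuous on $[0,1]$ with values in $[1/12,1]$, and
\[
 \left|\frac{\bar\tau_{n,v}(p)}{n}-\kappa_v(p)\right|\le\frac{7}{\sqrt n}
 \qquad(0\le p\le1,\ n\ge2).
\]
\end{proposition}

\begin{proof}
Since $(z-v)^2$ is $2$-Lipschitz on $[0,1]$, the function $\omega$ is $4$-Lipschitz for the Hausdorff distance. Hence $\kappa_v$ is continuous. The interval $I_t(p)$ has a subinterval of length $(1-t)/2$ on one side of $v$, so $(1-t)^2/4\le\omega(I_t(p))\le1$. Integration gives the bounds on $\kappa_v$.

Fix $t\in[0,1)$, put $m=\lfloor nt\rfloor$, and let $A$ consist of the ratios $k/n$ with $k$ reachable at step $m$. The reachable sets decrease, so $\tau>nt$ exactly when $V\in[\min c_{k,n}(v),\max c_{k,n}(v))$, both extrema being over $k/n\in A$. By \eqref{eq:pairs}, the length of this interval is within $1/(4n-4)\le1/(2n)$ of $\omega(A)$. The set $A$ has spacing $1/n$, and its endpoints are within $(|K_m-mp|+1)/n$ of those of $I_t(p)$. As $\E|K_m-mp|\le\sqrt{mp(1-p)}\le\sqrt n/2$,
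\[
 \bigl|\Pp(\tau>nt)-\omega(I_t(p))\bigr|
 \le\frac1{2n}+\frac4n\left(\frac{\sqrt n}{2}+\frac32\right)\le\frac7{\sqrt n}.
\]
Now use $\E\tau/n=\int_0^1\Pp(\tau>nt)\dd t$.
\end{proof}

Reading the tail of a running time from the gap between two bounds for a threshold is standard; see \citet[Section~2]{LatuszynskiEtAl2011}. At $p=v$ the integrand defining $\kappa_v$ is $(1-t)^2\max\{v,1-v\}^2$, so
\begin{equation}
 \kappa_v(v)=\tfrac13\max\{v,1-v\}^2 .
 \label{eq:kappa-explicit}
\end{equation}

\subsection{Work as an integral over noise levels}

For the full observation vector, put
\[
 \bar\tau_n^{\tot}(q)=\sum_{j=1}^J\bar\tau_{n,y_j}(p_j(q)),\qquad
 \kappa_y^{\tot}(p)=\sum_{j=1}^J\kappa_{y_j}(p_j),\qquad
 D_y=\sum_{j=1}^Jy_j(1-y_j).
\]
The prior will enter the asymptotics only through the \emph{weighted evidence}
\[
 H(s)=\int_\X\kappa_y^{\tot}(p(q))\,e^{-sQ_y(q)}\,\mu_0(\mathrm dq),\qquad s\ge0,
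\]
which depends on neither $a$ nor $n$ and satisfies $0<H\le J$.

\begin{theorem}[Integrated-evidence formula]
\label{thm:evidence}
For every prior, every $a>0$, and every $n\ge2$,
\begin{equation}
 \E W_{\rm act}=\gamma\int_0^a e^{(a-s)b}\int_\X\bar\tau_n^{\tot}(q)\,e^{-sQ_y(q)}\,\mu_0(\mathrm dq)\dd s .
 \label{eq:exact}
\end{equation}
If $a\to\infty$ and $n/a\to\vartheta\in(0,\infty)$, then, with $\beta=D_y/\vartheta$,
\begin{equation}
 \E W_{\rm act}\sim\gamma e^\beta\vartheta\,a\,S(a),\qquad
 S(a):=\int_0^a e^{-\beta s/a}H(s)\dd s .
 \label{eq:master}
\end{equation}
\end{theorem}

\begin{proof}
Fix a candidate $q$. Realize $R$ as the number of arrivals in $[0,a]$ of a rate-$J$ Poisson process, and attach an independent labelled test to each arrival. The $i$th test is run exactly when it arrives by time $a$ and its $i-1$ predecessors return zero. This event is independent of the cost of the $i$th test, which has mean $\bar\tau_n^{\tot}(q)/J$. By the gamma density of the $i$th arrival time and \eqref{eq:h}, the mean cost of $q$ is
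\[
 \frac{\bar\tau_n^{\tot}(q)}{J}\sum_{i\ge1}(1-h(q))^{i-1}\int_0^aJe^{-Js}\frac{(Js)^{i-1}}{(i-1)!}\dd s
 =\bar\tau_n^{\tot}(q)\int_0^ae^{-sb}e^{-sQ_y(q)}\dd s .
\]
Average over $q$ and multiply by the mean number $\gamma e^{ab}$ of candidates to get \eqref{eq:exact}.

Lemma~\ref{lem:bernstein} gives $ab\to\beta$, so $e^{(a-s)b}\sim e^{\beta}e^{-\beta s/a}$ uniformly in $s\in[0,a]$. Proposition~\ref{prop:test}, with its lower bound $1/12$, gives $\bar\tau_n^{\tot}(q)\sim\vartheta a\,\kappa_y^{\tot}(p(q))$ uniformly in $q$. The integrand in \eqref{eq:exact} is nonnegative, so both equivalents may be substituted, which yields \eqref{eq:master}.
\end{proof}

\subsection{The three small-noise regimes}

To turn \eqref{eq:master} into a rate, we impose the hypothesis of Deng and Yang on the prior probability of a near-exact fit.

\begin{assumption}[Small-ball law]
\label{ass:ball}
There are $c_y>0$ and $\alpha>0$ with $\mu_0\{Q_y\le t\}\sim c_yt^\alpha$ as $t\downarrow0$.
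\end{assumption}

The leading constants involve
\[
 \mathcal I_y=\int_\X\frac{\kappa_y^{\tot}(p(q))}{Q_y(q)}\,\mu_0(\mathrm dq)\in(0,\infty]
\]
and, for $0<\alpha<1$ and $\beta\ge0$,
\[
 \Psi_\alpha(\beta)=\Gamma(\alpha+1)\int_0^1e^{-\beta u}u^{-\alpha}\dd u
 =\alpha\int_0^\infty t^{\alpha-1}\frac{1-e^{-(\beta+t)}}{\beta+t}\dd t .
\]
The two forms agree because $\Gamma(\alpha+1)u^{-\alpha}=\alpha\int_0^\infty t^{\alpha-1}e^{-tu}\dd t$. We use only the first.

\begin{theorem}[Sharp small-noise complexity; Deng and Yang]
\label{thm:main}
Let $y\in[0,1]^J$ and let Assumption~\ref{ass:ball} hold. Let $\sigma\downarrow0$ with $n/a\to\vartheta\in(0,\infty)$, and set $\beta=D_y/\vartheta$. Then
\[
 \E W_{\rm act}\sim\gamma e^\beta\vartheta\times
 \begin{cases}
  c_y\kappa_y^{\tot}(y)\Psi_\alpha(\beta)\,a^{2-\alpha},&0<\alpha<1,\\[0.6ex]
  c_y\kappa_y^{\tot}(y)\,a\log a,&\alpha=1,\\[0.6ex]
  \mathcal I_y\,a,&\alpha>1,
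 \end{cases}
\]
and $\mathcal I_y<\infty$ in the last case. In particular, the mean work in the three cases is $\Theta(\gamma\sigma^{-4+2\alpha})$, $\Theta(\gamma\sigma^{-2}\log(1/\sigma))$, and $\Theta(\gamma\sigma^{-2})$, respectively.
\end{theorem}

\begin{proof}
Put $f(t)=t^{-\alpha}\int_{\{Q_y\le t\}}\kappa_y^{\tot}(p(q))\,\mu_0(\mathrm dq)$. On $\{Q_y\le t\}$ we have $\|p(q)-y\|_2\le\sqrt t$, so continuity of $\kappa_y^{\tot}$ and Assumption~\ref{ass:ball} give $f(t)\to c_y\kappa_y^{\tot}(y)$ as $t\downarrow0$. Since also $f(t)\le Jt^{-\alpha}$, the function $f$ is bounded. Writing $e^{-sQ_y}=\int_0^\infty e^{-x}\ind_{\{Q_y\le x/s\}}\dd x$, we find that
\begin{equation}
 g(s):=s^\alpha H(s)=\int_0^\infty e^{-x}x^\alpha f(x/s)\dd x
 \label{eq:abel}
\end{equation}
is bounded on $(0,\infty)$ and tends to $L:=\Gamma(\alpha+1)c_y\kappa_y^{\tot}(y)$ as $s\to\infty$, by dominated convergence.

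In $S(a)$, substitute $s=au$ if $\alpha<1$, and substitute $s=a^u$ on $[1,a]$ if $\alpha=1$. As $a\to\infty$,
\begin{align*}
 \alpha<1:&&\frac{S(a)}{a^{1-\alpha}}
 &=\int_0^1e^{-\beta u}u^{-\alpha}g(au)\dd u
 \longrightarrow L\int_0^1e^{-\beta u}u^{-\alpha}\dd u,\\
 \alpha=1:&&\frac{S(a)}{\log a}
 &=o(1)+\int_0^1e^{-\beta a^{u-1}}g(a^u)\dd u
 \longrightarrow L,\\
 \alpha>1:&&S(a)
 &\longrightarrow\int_0^\infty H(s)\dd s=\mathcal I_y .
\end{align*}
The first two limits hold by dominated convergence, because $g$ is bounded; the $o(1)$ is the contribution of $s\in[0,1]$, at most $J/\log a$. The third line holds by monotone convergence and Tonelli's theorem, and its limit is finite because $H(s)\le\min\{J,s^{-\alpha}\sup g\}$. Inserting the three limits into \eqref{eq:master} proves the theorem.
\end{proof}

The original statement assumes $y\in(0,1)^J$, a restriction that the proof does not need. By \eqref{eq:kappa-explicit}, the factor $\kappa_y^{\tot}(y)$ equals $\frac13\sum_j\max\{y_j,1-y_j\}^2$. The cost per posterior draw \citep[Corollary~3.12]{DengYang2026} follows from the same calculation.

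\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, the ratio $\E W_{\rm act}/\E N_\gamma$ is $\Theta(a^2)$ for $\alpha<1$, $\Theta(a^2\log a)$ for $\alpha=1$, and $\Theta(a^{\alpha+1})$ for $\alpha>1$.
\end{corollary}

\begin{proof}
With the weight $\kappa_y^{\tot}$ replaced by one, \eqref{eq:abel} gives $a^\alpha Z(a)\to\Gamma(\alpha+1)c_y$. Divide the mean work by $\E N_\gamma=\gamma Z(a)$.
\end{proof}

Theorem~\ref{thm:evidence} also covers priors that obey no small-ball law.

\begin{corollary}
For an arbitrary prior, let $a\to\infty$ and $n/a\to\vartheta\in(0,\infty)$. Then
\[
 \E W_{\rm act}=\Theta\left(\gamma a\int_0^aZ(s)\dd s\right).
\]
In particular, $\E W_{\rm act}=\Theta(\gamma\sigma^{-2})$ if and only if $\int_\X Q_y^{-1}\dd\mu_0<\infty$.
\end{corollary}

\begin{proof}
In \eqref{eq:master} we have $JZ/12\le H\le JZ$ and $e^{-\beta}\le e^{-\beta s/a}\le1$. Tonelli's theorem gives $\int_0^\infty Z(s)\dd s=\int_\X Q_y^{-1}\dd\mu_0$.
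\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The candidates alive at time $s$ form a Poisson sample from the posterior with noise variance $1/(2s)$. A single run of the sampler thus passes through every noise level above the target, and at each level it pays in proportion to the surviving population. Up to a bounded factor, the mean size of that population is $\gamma Z(s)$. The transition at $\alpha=1$ is the point at which the evidence ceases to be integrable in $s$, and keeping track of the cost of a test gives the exact constants on both sides of it and at the transition itself.

\begin{thebibliography}{99}

\bibitem[Beskos et~al.(2006)]{BeskosEtAl2006}
A.~Beskos, O.~Papaspiliopoulos, and G.~O. Roberts.
Retrospective exact simulation of diffusion sample paths with applications.
\emph{Bernoulli}, 12:1077--1098, 2006.

\bibitem[Deng et~al.(2025)]{DengEtAl2025}
Z.~Deng, Z.~Wang, X.~Yang, and X.~Guan.
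A novel viewpoint for Bayesian inversion based on the Poisson point process.
arXiv:2510.05994, 2025.

\bibitem[Deng and Yang(2026)]{DengYang2026}
Z.~Deng and X.~Yang.
Exact likelihood-coin Poisson sampling for Bayesian inverse problems with sharp complexity bounds.
arXiv:2609.14225, 2026.

\bibitem[Feller(1971)]{Feller1971}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume~II.
Wiley, second edition, 1971.

\bibitem[Flamich(2023)]{Flamich2023}
G.~Flamich.
Greedy Poisson rejection sampling.
arXiv:2305.15313, 2023.

\bibitem[Hoeffding(1948)]{Hoeffding1948}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

\bibitem[Keane and O'Brien(1994)]{KeaneOBrien1994}
M.~S. Keane and G.~L. O'Brien.
A Bernoulli factory.
\emph{ACM Transactions on Modeling and Computer Simulation}, 4:213--219, 1994.

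\bibitem[Kingman(1993)]{Kingman1993}
J.~F.~C. Kingman.
\emph{Poisson Processes}.
Oxford University Press, 1993.

\bibitem[{\L}atuszy\'nski et~al.(2011)]{LatuszynskiEtAl2011}
K.~{\L}atuszy\'nski, I.~Kosmidis, O.~Papaspiliopoulos, and G.~O. Roberts.
Simulating events of unknown probabilities via reverse time martingales.
\emph{Random Structures \& Algorithms}, 38:441--452, 2011.

\bibitem[Nacu and Peres(2005)]{NacuPeres2005}
\c{S}.~Nacu and Y.~Peres.
Fast simulation of new coins from old.
\emph{Annals of Applied Probability}, 15:93--115, 2005.

\end{thebibliography}

\end{document}
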